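# The worst-case cost of approximating RRG in three or more dimensions

Claude

*Autonomous unpublished manuscript*

**Abstract.** The LBT-RRT algorithm keeps, for every vertex, a path at most $1+\varepsilon$ times as long as the one that RRG finds on the same samples. It is meant to interpolate between the $n$ local-planner calls of RRT and the roughly $k_{RRG}\,n\ln n$ calls of RRG. We determine how much such a guarantee can save in the worst case. We consider Euclidean path length, uniform samples, a fixed dimension $d\ge3$, and scenes that may depend on $n$. If $\log(1+\varepsilon)=o(\sqrt n)$, then every planner that always meets the guarantee needs $(1-o(1))\,k_{RRG}\,n\ln n$ expected queries in some scene. This matches RRG, including the leading constant. Moreover, $\Omega(n\log n)$ queries are needed even if the guarantee is required for only one goal region and only with a small constant probability. Both bounds allow distance queries as well as collision checks. The scale $\sqrt n$ is tight: if $1+\varepsilon\ge 2n\,8^{\sqrt n}$, then in every scene LBT-RRT coincides with RRT with high probability. It also follows that the worst-case stretch of RRT after $n$ samples is $2^{\Theta(\sqrt n)}$.

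## I. Introduction and related work

Sampling-based planners learn about obstacles through a collision detector. Calls to the *local planner*, which tests a straight segment, are often their most expensive operation. RRT [2] makes one call per sample but may return poor paths. RRG [3] converges to an optimal path but makes logarithmically many calls per vertex.

Salzman and Halperin [1] proposed LBT-RRT as a way of moving between the two. It keeps the cost of every vertex within a factor $1+\varepsilon$ of its cost in RRG, and it tests an additional edge only when this guarantee is in danger. Their experiments show substantial savings, but their analysis does not bound the number of calls below that of RRG. We ask whether a better analysis, or a better algorithm with the same guarantee, could do so.

### A. The cost of high-quality planning

**Path quality of RRT:** Karaman and Frazzoli [3] showed that RRT is not asymptotically optimal. Nechushtan et al. [4] gave scenes in which RRT-type planners return arbitrarily poor paths with constant probability. These results do not determine how poor a path can be as a function of the number of samples.

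**Saving collision checks:** Lazy planners [5]–[7] postpone the test of an edge until it lies on a promising path. In a fixed scene, FMT\* makes $O(n)$ local-planner calls in expectation [8]. Bialkowski et al. [9] use distances to obstacles to make the fraction of samples needing an explicit check tend to zero, again in a fixed scene. Kleinbort et al. [10] survey such bounds.

**Lower bounds:** The closest result that we know is due to Haghtalab et al. [11]. They consider exact shortest paths in an $n$-vertex multigraph whose edges are free independently with probability $p$, and show that $\Theta(n/p)$ edge evaluations are necessary and sufficient in the worst case. Their hard instance is an abstract chain of parallel edges. We know of no earlier lower bound for approximating the roadmap that RRG grows from random samples.

### B. Contribution

We prove three results for path length and uniform samples in any fixed dimension $d\ge3$.

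1. For every $\delta>0$ there is $c>0$ such that no planner that always meets the guarantee of LBT-RRT with $1+\varepsilon\le2^{c\sqrt n}$ saves more than a $\delta$-fraction of $k_{RRG}\,n\ln n$ calls in the worst case (Theorem III.9).
2. For factors up to $2^{c\sqrt n}$, a planner that serves one goal region and may err still needs $\Omega(n\log n)$ calls in the worst case (Theorem IV.2).
3. For $1+\varepsilon\ge2n\,8^{\sqrt n}$, LBT-RRT makes exactly $n$ calls with high probability in every scene (Theorem V.2).

The worst-case transition from RRG to RRT therefore occurs when $\log(1+\varepsilon)$ is of order $\sqrt n$. Our hard scenes depend on $n$ and contain walls of zero thickness. The results do not conflict with the fixed-scene bounds above or with the experiments of [1].

The difficulty is that we choose only the scene, while the roadmap is random. Walls that block the edges of RRG also keep the tree from growing, because a sample is discarded when its nearest vertex is hidden. We build a scene in which almost every sample becomes a vertex, almost every edge considered by RRG is blocked, and almost every such edge would be an enormous shortcut if it were free.

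### C. Outline

Section II fixes the model. Section III constructs the scene and proves the main lower bound. Section IV treats planners with a single goal region, and Section V treats very large approximation factors. Section VI lists open problems.

## II. Terminology and algorithmic background

### A. Problem definition and terminology

Fix $d\ge3$. A *scene* is a bounded, connected, open set $F\subset\mathbb R^d$ containing the initial configuration, which we place at the origin. Points outside $F$ are *forbidden*. Two points *see* each other if the segment between them lies in $F$. We write $B(x,r)$ for an open ball and $\mu$ for the uniform probability measure on $F$. The samples $X_1,X_2,\dots$ are independent with law $\mu$.

A *query* names an arbitrary segment, possibly a single point, and asks one of the following:

- whether it is collision-free;
- what its first forbidden point is, if any;
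- how far it is from the forbidden space.

A *planner* may read any number of samples, toss coins and make adaptive queries. Only queries are counted.

**Observation II.1.** *Every query in $F$ has a* witness*: a point $y\notin F$ such that the answer is the same in every scene $F'\supseteq F$ with $y\notin F'$.*

Indeed, take the first forbidden point of the segment if there is one, and otherwise a forbidden point nearest to the segment.

### B. Algorithmic background

Fix a step size $\eta\in(0,\infty]$ and a constant $k_{RRG}>0$. RRT starts from the origin and processes $X_1,\dots,X_n$ in order. It moves from the vertex nearest to the sample straight towards the sample, stopping at the sample or after distance $\eta$. If this segment is collision-free, its endpoint becomes a vertex whose *parent* is that nearest vertex.

RRG has the same vertices. The *candidate edges* of the $s$-th vertex join it to its $\min\{s-1,\lceil k_{RRG}\ln s\rceil\}$ nearest earlier vertices. RRG tests them all and keeps the free ones, which include the edges of RRT. We write $\mathrm{cost}_{RRT}(x)$ and $\mathrm{cost}_{RRG}(x)$ for the distances from the origin to $x$ in the two roadmaps. With
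$$k=\lceil k_{RRG}\ln(n+1)\rceil,$$
RRG makes at most $n+nk$ queries.

LBT-RRT maintains a collision-free tree and a lower-bound graph of straight edges on these vertices. Beyond the tests of RRT, it calls the local planner only when the tree cost of a vertex exceeds $1+\varepsilon$ times its cost in the lower-bound graph. By [1, Section III] it has the following property.

> **$\varepsilon$-faithfulness.** In every scene, for every sequence of samples and every outcome of its coins, the planner returns for each vertex $x$ of RRG a collision-free path from the origin to $x$ of length at most $(1+\varepsilon)\,\mathrm{cost}_{RRG}(x)$.

We require the paths only once, for the roadmap on $n$ samples. They need not use edges of that roadmap.

**Observation II.2.** *If $x$ has parent $p$, then $|x-p|\le|x|$, and hence $|p|\le2|x|$. If $|x-p|<\eta$, then $x$ is the sample of the iteration that created it.*

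The first inequality holds because the Voronoi cell of $p$ is convex and thus contains $x$, and because the origin is a vertex.

**Observation II.3.** *If all vertices other than the origin are samples, then almost surely two distinct candidate edges share no forbidden point.*

This holds because, for $d\ge3$, almost surely no three of the points $0,X_1,\dots,X_n$ are collinear and no four are coplanar.

## III. A lower bound for near-optimal planning

Our scene consists mostly of tiny *rooms* of $q$ colors, finely interleaved. The rooms of each color are joined by a tree of *tubes*, which is joined to the origin by a long detour called a *ribbon*. Detours of different colors have very different lengths. Far from the origin a ribbon is very wide, so RRT advances in long steps. It is also very flat, so it has little volume.

### A. The scene

The parameters are an integer $q\ge2$, a depth $J$, and reals $m$ and $R$ with
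$$N:=2^{dJ},\qquad N^{1/2}\le m\le N^{0.55},\qquad 2\le R\le2^m .$$
Two small constants $\kappa\le1/(100d)$ and $\alpha<1/8$, depending only on $d$ and $q$, will be fixed in that order. Throughout, $N$ is large in terms of $d$ and $q$. Hidden constants may depend on $d$, $q$ and $k_{RRG}$.

We assume that steering always reaches the sample. Shrinking the scene until its diameter is less than $\eta$ ensures this and changes no ratio of lengths.

Set
$$V=N3^{-dJ},\qquad w=\alpha3^{-J},\qquad \lambda=(N/m)^{1/(dJ)},\qquad w_j=w\lambda^{J-j}\quad(0\le j\le J).$$
Then
$$2^{0.45}\le\lambda\le\sqrt2,\qquad w_j\le\alpha3^{-j},\qquad w^d=\frac{\alpha^dV}{N},\qquad w_0^d=\frac{\alpha^dV}{m}. \tag{1}$$
As $N$ grows, $w_0\to0$ and $w_0/w\to\infty$.

**Rooms:** Write points as $(u,z)\in\mathbb R^{d-1}\times\mathbb R$. For $1\le i\le q$ define points of $\mathbb R^{d-1}$ by
$$a_i=\Big(\tfrac{i-1}{q},\tfrac12,\dots,\tfrac12\Big),\qquad b_i=\Big(\tfrac{i-1/2}{q},\tfrac12,\dots,\tfrac12\Big).$$
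Let $Q=[0,1]^{d-1}\times[1,2]$. Its $i$-th *port* is $(b_i,1)$. Its $i$-th *slab* is the set of its interior points with first coordinate in $(\frac{i-1}q,\frac iq)$. Its $2^d$ *children* are the cubes obtained by replacing each side interval $[t,t+1]$ by $[t+\frac19,t+\frac49]$ or $[t+\frac59,t+\frac89]$. These notions carry over to smaller cubes by scaling and translation.

The cube $Q$ has level $0$, and the children of a level-$j$ cube have level $j+1$. The *rooms of color $i$* are the $i$-th slabs of the $N$ cubes of level $J$. All rooms together have volume $V$.

**Tubes:** Fix pairwise disjoint polygonal trees $\Gamma_1,\dots,\Gamma_q$, where $\Gamma_i$ joins the $i$-th port of $Q$ to the $i$-th port of each child. Apart from these ports, $\Gamma_i$ lies in the interior of $Q$ and outside the children. Since $d\ge3$, such trees can be chosen separately and made disjoint by a perturbation.

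For $j<J$, a *level-$j$ piece of color $i$* is the copy of $\Gamma_i$ in a level-$j$ cube. To the level-$0$ piece we add the vertical segment from $(b_i,0)$ to $(b_i,1)$. A level-$J$ piece of color $i$ is the segment from the $i$-th port of a level-$J$ cube to the center of its $i$-th room. The *tube* of a level-$j$ piece is its open $w_j$-neighborhood.

**Ribbons:** Let $P=\{0,b_1,\dots,b_q\}$, and for $u\in\mathbb R^{d-1}$ put
$$\rho(u)=w+\kappa\,\mathrm{dist}(u,P),\qquad \tau(u)=\min\{\rho(u),\;w_0^d/\rho(u)^{d-1}\}.$$
Note that $\tau\le w_0$. The *disc of $u$* is the open ball in $\mathbb R^{d-1}$ with center $u$ and radius $\rho(u)$. Let $\gamma_i$ be the path with three straight *legs*
$$0\to R^ia_i\to R^ib_i\to b_i .$$
The *ribbon of color $i$* consists of all $(u,z)$ such that $u$ lies in the disc of some point of $\gamma_i$ and $|z|<\tau(u)$.

Let $F_i$ be the union of the ribbon, tubes and rooms of color $i$. Our scene is $F=\bigcup_iF_i$.

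### B. Analysis of the scene

**Lemma III.1.** *If $\kappa$ and $\alpha$ are small enough, there is a constant $A$, independent of $\alpha$, such that distinct sets $F_i$ meet only inside $B(0,Aw)$. Every collision-free path from the origin to a room of color $i$ has length at least $R^i/4$.*

*Proof.* Consider a level-$j$ piece, and the other-colored rooms and pieces of level at least $j$ in its cube. They lie in the compact set formed by the other-colored pieces of levels $j$ and $j+1$ and the cubes of level $j+2$. (For $j\ge J-1$, use the closed rooms of other colors in place of these cubes.) This set is disjoint from the piece, and up to scaling and translation only finitely many configurations occur. Other level-$j$ cubes are at distance at least $3^{-j-1}$.

Hence the piece is at distance at least $c_03^{-j}$ from all other-colored rooms and pieces of level at least $j$, where $c_0=c_0(d,q)>0$. By (1), for $\alpha<c_0/2$ the tubes and rooms of different colors are disjoint.

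The rays through $a_1,b_1,\dots,a_q,b_q$ are distinct and lie in one plane in this order. The path $\gamma_i$ lies in the sector spanned by $a_i$ and $b_i$. Suppose that $u$ and $u'$ lie on different paths, or on the first and third legs of one path. Then $|u-u'|\ge c_1(|u|+|u'|)$ for some $c_1=c_1(d,q)>0$. Take $\kappa\le c_1/2$. Since $\rho(u)\le w+\kappa|u|$, their discs meet only if $|u|+|u'|<4w/c_1$. Thus different ribbons meet only in a ball $B(0,Aw)$. Points of a third leg have norm at least $1/2$, so discs of the first and third legs never meet.

Ribbons lie in $|z|<w_0$. They can therefore meet a tube or room of color $i$ only within $2w_0$ of $(b_i,0)$. For large $N$, the only discs that come this close to $b_i$ belong to the third leg of $\gamma_i$. This proves the first claim.

After leaving $B(0,Aw)$ for the last time, a path to a room of color $i$ stays in $F_i$. It starts over a disc of the first leg and can enter the tubes only over a disc of the third leg. It must therefore pass over a disc of the second leg. Points of that leg have norm at least $R^i/2$, so points of their discs have norm at least $R^i/4$. ∎

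Call a point *deep* if it lies in a room, at distance at least $w$ from the boundary of that room.

**Lemma III.2.** *If $\alpha$ is small enough, then the deep points have measure at least $1-1/q$, the volume of $F$ is between $V$ and $2V$, and $\mu(B(0,4Aw))\le1/N$.*

*Proof.* The hidden constants in this proof do not depend on $\alpha$. The non-deep parts of the rooms have volume $O(\alpha V)$. The level-$j$ tubes have total volume
$$O\big(2^{dj}\,3^{-j}w_j^{d-1}\big)=O\big(\alpha^{d-1}V\,(3\cdot2^{-d}\lambda^{d-1})^{J-j}\big).$$
Since $3\cdot2^{-d}\lambda^{d-1}\le3/4$, the sum over $j$ is $O(\alpha^{d-1}V)$.

For an integer $s\ge0$, define *zone $s$* by $2^sw\le\rho(u)<2^{s+1}w$. It is covered by $q+1$ balls of radius $2^{s+1}w/\kappa$ in $\mathbb R^{d-1}$, and on it $\tau\le w_0^d/(2^sw)^{d-1}$. The ribbons thus have volume $O(w_0^d)$ over each zone. They meet $O(\log(R^q/w))$ zones, which is $O(m)$ for large $N$. By (1), their total volume is $O(\alpha^dV)$.

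Finally, $B(0,4Aw)$ has volume $O(\alpha^dV/N)$. All three claims follow by taking $\alpha$ small. ∎

We now fix $\kappa$ and $\alpha$ and show that RRT spreads quickly through $F$. We use the chain-of-balls argument of Kleinbort et al. [12], modified to allow flat targets.

A *station* is a triple $(\xi,r,S)$ with $S\subseteq F\cap B(\xi,r/10)$ such that every point of $S$ sees every point of $F\cap B(\xi,r/2)$. A *route* is a sequence of stations $(\xi_t,r_t,S_t)$, $t=0,1,\dots$, with $0\in S_0$, $|\xi_t-\xi_{t-1}|\le r_t/10$ and $r_{t-1}\le2r_t$.

**Lemma III.3.** *The expected number of samples until RRT has a vertex in the last set of a route is at most $\sum_t1/\mu(S_t)$.*

*Proof.* Suppose that $S_{t-1}$ contains a vertex and a sample $x$ falls in $S_t$. That vertex is at distance less than $0.4r_t$ from $x$. The vertex nearest to $x$ therefore lies in $B(\xi_t,r_t/2)$ and sees $x$, so $x$ becomes a vertex. Add up the expected waiting times. ∎

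**Lemma III.4.** *Let $u\in\gamma_i$, $\xi=(u,0)$, $r=\rho(u)$ and $S=B(\xi,r/10)\cap\{|z|<\tau(u)/10\}$. Then $(\xi,r,S)$ is a station, and $S$ has volume $\Omega(\min\{r,w_0\}^d)$.*

*Proof.* The volume is $\Omega(r^{d-1}\tau(u))=\Omega(\min\{r,w_0\}^d)$. On the disc of $u$, the function $\rho$ is $\kappa$-Lipschitz and lies between $(1-\kappa)r$ and $(1+\kappa)r$. Since $\kappa\le1/(100d)$, on this disc $\tau$ lies between $0.9\tau(u)$ and $1.1\tau(u)$ and has Lipschitz constant at most $\tau(u)/(10r)$. In particular $S\subseteq F$.

If $r\le w_0$, then $\tau(u)=r$. The whole ball $B(\xi,r/2)$ lies in the ribbon, and we are done.

Suppose that $r>w_0$. Then $\mathrm{dist}(u,P)=(r-w)/\kappa\ge50r$. Also $r\le\kappa(1+|u|)$ and $\mathrm{dist}(\xi,Q)\ge\max\{1,|u|-\sqrt d\}$, so $\mathrm{dist}(\xi,Q)\ge2r$. Hence $B(\xi,r/2)$ meets no tube or room, and each of its free points $(u_0,z_0)$ satisfies $|z_0|<\tau(u_0)$.

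Let $(u_1,z_1)\in S$, and let $(u_t,z_t)$, $0\le t\le1$, run linearly from $(u_0,z_0)$ to $(u_1,z_1)$. The point $u_t$ stays in the disc of $u$. Using $\tau(u_0)\ge0.9\tau(u)$ and $|u_1-u_0|<r$, we get
$$|z_t|<(1-t)\tau(u_0)+\frac{t\,\tau(u)}{10}\le\tau(u_0)-\frac{t\,\tau(u)}{10}\le\tau(u_t).$$
The segment thus lies in the ribbon. ∎

A room is *filled* once each of its deep points has a vertex at distance less than $w$. From then on, every deep sample in that room becomes a vertex.

**Lemma III.5.** *There is a constant $C_1=C_1(d,q)$ such that each room is filled after at most $C_1(N+m^2)$ samples in expectation. The expected number of deep samples that do not become vertices is at most $C_1(N+m^2)$.*

*Proof.* We build a route to a given deep point $y$ of color $i$.

First follow $\gamma_i$ with the stations of Lemma III.4, advancing from each $u$ by arc length $\rho(u)/20$ and stopping at $b_i$. Each leg contributes $O(1)$ stations to each of the balls covering a zone. By (1), the waiting times on this part add up to
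$$\sum_{s=0}^{O(m)}O\big(N2^{-ds}+m\big)=O(N+m^2).$$

Next follow the pieces of levels $0,1,\dots,J$ that lead to the center of the room, and then go straight to $y$. At level $j$ use stations $(\xi,w_j,B(\xi,w_j/10))$ with spacing at most $w_j/10$, and treat the final segment as part of level $J$. These are stations because $B(\xi,w_j)\subseteq F$. The radius drops only by the factor $\lambda<2$ between levels, so we have a route. Level $j$ contributes
$$O\Big(\frac{3^{-j}}{w_j}\cdot\frac V{w_j^d}\Big)=O\big(N(3\lambda^{-d-1})^{J-j}\big).$$
Since $3\lambda^{-d-1}\le3\cdot2^{-1.8}<0.9$, the sum is $O(N)$.

By Lemma III.3, a vertex appears within $w/10$ of $y$ in expected time $O(N+m^2)$. The deep points of a room have a $(w/2)$-net of size $O(1)$. Summing over the net proves the first claim.

Let $T$ be the time at which a given room is filled. A deep sample $X_t$ in this room is discarded only if $T\ge t$, and this event is independent of $X_t$. The expected number of such samples is thus at most $\mu(\text{room})\,\mathbb E T$. Sum over the rooms. ∎

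It remains to bound costs from above. The tree path to a room might run far along a longer ribbon and come back. We show that RRG either bypasses such an excursion or pays little for it. Let $H$ be the number of samples among $X_1,\dots,X_n$ in $B(0,4Aw)$, and put $\Lambda=e^{H/k_{RRG}}$.

**Lemma III.6.** *Every vertex $x$ in a room of color $i$ satisfies $\mathrm{cost}_{RRG}(x)\le2^\Lambda+2dnR^i$.*

*Proof.* Follow the RRT path from $x$ towards the origin, up to and including the first edge that meets $B(0,Aw)$. Let this edge join $y$ to its parent $p$. By Lemma III.1, the child endpoint of every edge traversed lies in $F_i$, so it has norm at most $2dR^i$. By Observation II.2, these edges have total length at most $2dnR^i$.

Let $v\in B(0,Aw)$ lie on the last edge. Then
$$|p-v|=|p-y|-|v-y|\le|y|-(|y|-|v|)=|v|,$$
so $|p|<2Aw\le1$. It suffices to show that $\mathrm{cost}_{RRG}(p)\le2^\Lambda$, and we may assume $p\ne0$.

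Within distance $O(w)$ of the origin, only discs of first legs occur, and $\tau(u)=\rho(u)=w+\kappa|u|$. Hence $F\cap B(0,2Aw)$ is closed under multiplication by any $t\in[0,1]$, and $p$ sees the origin.

Let $p$ be the $s$-th vertex. All vertices within distance $|p|$ of $p$ lie in $B(0,4Aw)$. If $k_{RRG}\ln s\ge H$, the segment from $p$ to the origin is therefore a candidate edge, and the cost of $p$ is $|p|$. Otherwise $s<\Lambda$. By Observation II.2, the fewer than $s$ edges from $p$ back to the origin then have lengths at most $|p|,2|p|,4|p|,\dots$, with sum at most $2^\Lambda$. ∎

### C. Counting the queries

Given $q$ and a large $n$, let $N$ be the largest power of $2^d$ with $2C_1N\le n/q$, and let $m=\sqrt N$. Thus $N=\Theta(n)$. Call a candidate edge *critical* if its endpoints lie in rooms of different colors.

**Lemma III.7.** *The expected number of critical edges is at least $(1-C_2/\sqrt q-o(1))\,nk$, where $C_2$ depends only on $d$.*

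*Proof.* By Lemmas III.2 and III.5, at most $2n/q$ samples are discarded in expectation. Every vertex after the first $n/\ln n$ has $(1-o(1))k$ candidate edges. The expected number of candidate edges is thus at least $(1-2/q-o(1))nk$.

Let $L=2^{d\ell}$ be the largest power of $2^d$ not exceeding $n/(k\sqrt q)$. For large $n$ we have $0\le\ell\le J$. Let $r=\sqrt d\,3^{-\ell}$ be the diameter of a level-$\ell$ cube. A ball of radius $r$ meets at most $C_3=C_3(d)$ such cubes. The rooms in one cube have measure at most $1/L$, and those of one color have measure at most $1/(qL)$.

A non-critical candidate edge with later endpoint $x$ is of one of the following kinds.

1. The vertex $x$ is not in a room, or the other endpoint is the origin. In expectation there are at most $nk/q+n$ such edges.
2. The vertex $x$ is in a room and the edge is longer than $r$. Then $x$ is among the first $k$ vertices of its level-$\ell$ cube. There are at most $k^2L\le nk/\sqrt q$ such edges.
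3. The vertex $x$ is in a room, the edge has length at most $r$, and its other endpoint is a sample in a room of the same color or in no room.

For the third kind, fix two sample indices and condition on the earlier sample. If it lies in a room, the later one lies within distance $r$ in a room of the same color with probability at most $C_3/(qL)$. The earlier sample lies in no room with probability at most $1/q$, and then the later one lies in a room within distance $r$ with probability at most $C_3/L$. The expected number of such edges is therefore at most
$$\frac{2C_3n^2}{qL}\le\frac{2^{d+1}C_3\,nk}{\sqrt q}.$$
Subtracting the three bounds proves the lemma. ∎

The next step is a geometric form of the usual adversary argument for unevaluated edges (compare [11]).

**Lemma III.8.** *Let $1+\varepsilon<R/(16dn)$. Almost surely, if $2^\Lambda\le n$, then an $\varepsilon$-faithful planner running in $F$ makes at least as many queries as there are critical edges, minus $n$.*

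*Proof.* Fix the samples and coins. Let $W$ consist of the witnesses of the planner's queries and of the $n$ tests of RRT. By Observation II.3, it suffices to show that every critical edge contains a point of $W$.

Suppose that a critical edge $xy$ avoids $W$, where $x$ has color $i$ and $y$ has a larger color. Let $F'$ be the union of $F$ and an open neighborhood of $xy$ thin enough to avoid $W$. On the same samples and coins, both RRT and the planner behave in $F'$ exactly as in $F$.

In $F'$, RRG therefore keeps all its edges and gains $xy$. By Lemma III.6, the cost of $y$ there is at most
$$n+2dnR^i+\sqrt d\le4dnR^i .$$
The planner's path to $y$ is collision-free in $F$, so by Lemma III.1 its length is at least $R^{i+1}/4$. This contradicts faithfulness in $F'$. ∎

By Lemma III.2, $\mathbb EH\le n/N=O(1)$, so $2^\Lambda\le n$ with probability $1-o(1)$. The exceptional event contributes $o(nk)$ to the expected number of critical edges. Choose $q$ with $C_2/\sqrt q<\delta$ and take $R=2^m=2^{\Theta(\sqrt n)}$. Lemmas III.7 and III.8 now give our main result.

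**Theorem III.9.** *For every $d\ge3$ and $\delta>0$ there is $c>0$ with the following property. For every sufficiently large $n$ there is a scene in $\mathbb R^d$ in which every $\varepsilon$-faithful planner with $1+\varepsilon\le2^{c\sqrt n}$ makes at least*
$$(1-\delta)\,k_{RRG}\,n\ln n$$
*queries in expectation.*

### D. Discussion

If LBT-RRT remembers the edges it has tested, it makes at most $n+nk$ queries. For $\log(1+\varepsilon)=o(\sqrt n)$ it is then worst-case optimal up to a factor $1+o(1)$, and so is RRG itself.

**Remark.** Exponentially long ribbons are needed only to handle very large $\varepsilon$. For fixed $\varepsilon$, Lemma III.8 allows $R=n^2$. All lengths, widths and thicknesses in the construction then lie between $n^{-O(1)}$ and $n^{O(1)}$.

## IV. Lazy, goal-directed planners

The lazy variant of LBT-RRT in [1] asks for the guarantee only at the goal region. One could relax it further by allowing errors. We show that the two relaxations together save at most a constant factor in the worst case. The plan is to hide one small hole in a wall, large enough for RRG to find but too small for a planner with far fewer queries.

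Take $q=2$, and let the goal region be the union of the rooms of color $2$. A path is *feasible* if it is collision-free and leads from the origin to this region. Let $C_4\ge1$ be the volume of a ball of radius $2\sqrt d$. Let $N$ be the smallest power of $2^d$ with
$$\nu:=n/N\le k/(8C_4),$$
so that $\nu=\Theta(k)$. For a small constant $\theta>0$, put $m=\theta\sqrt n$ and $R=2^m$. These parameters are admissible for large $n$. Hidden constants in this section do not depend on $\theta$.

Identify a level-$J$ cube with $[0,1]^d$. Its two rooms are separated by the wall $x_1=1/2$, which is forbidden because the tubes of each color keep a positive distance from the rooms of the other. Let $M$ be the largest $(d-1)$-th power of an integer with $M\le\theta\nu^2$. Divide $\{\frac12\}\times(\frac14,\frac34)^{d-1}$ by a grid into $M$ congruent, relatively open cubes, called *holes*.

Over all level-$J$ cubes there are $NM=\Omega(\theta nk)$ disjoint holes. For each hole $h$, the set $F_h=F\cup h$ is a scene with the same sampling law as $F$.

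**Lemma IV.1.** *Fix a hole $h$ and run RRG in $F$. With probability $1-O(\theta)-o(1)$, some candidate edge passes through $h$ and joins the two rooms adjacent to $h$, and its endpoint of color $1$ has cost at most $3dnR$.*

*Proof.* In the coordinates of the cube containing $h$, let
$$U_1=(\tfrac18,\tfrac14)\times(\tfrac18,\tfrac78)^{d-1},\qquad U_2=(\tfrac34,\tfrac78)\times(\tfrac18,\tfrac78)^{d-1}.$$
Both boxes consist of deep points. In these coordinates, a subset of volume $v$ has measure $\Theta(v/N)$. Let $Z$ count the ordered pairs of indices $s,t\in(n/2,n]$ such that $X_s\in U_1$, $X_t\in U_2$ and the segment $X_sX_t$ meets $h$.

Consider the cone from a point $x\in U_1$ through $h$. Its cross-sections at first coordinates in $(\frac34,\frac78)$ are copies of $h$ enlarged by a factor between $1$ and $3$. It thus meets $U_2$ in volume $O(1/M)$, and the same holds with the boxes exchanged. If the last $d-1$ coordinates of $x$ are within $1/32$ of those of the center of $h$, then for large $M$ these cross-sections lie inside $U_2$, and the volume is $\Omega(1/M)$.

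A given pair is therefore counted with probability $\Theta(1/(N^2M))$, and $\mathbb EZ=\Theta(\nu^2/M)$. Two pairs sharing one index are both counted with probability $O(1/(N^3M^2))$. Disjoint pairs are independent, and a pair is never counted together with its reverse. Hence $\mathrm{Var}\,Z\le\mathbb EZ+O(\nu^3/M^2)$, and Chebyshev's inequality gives
$$\Pr[Z=0]=O(\theta)+O(1/\nu).$$

We need three more events.

- *Both rooms are filled by time $n/2$.* By Lemma III.5 and Markov's inequality, this fails with probability $O(\theta^2)+o(1)$.
- *There are at least $n/10$ vertices at time $n/2$.* With probability $1-o(1)$, at least $n/5$ of the first $n/2$ samples are deep. By Lemma III.5, more than $n/10$ of these are discarded with probability $O(\theta^2)+o(1)$.
- *Both $H$ and the number of samples within $2\sqrt d\,3^{-J}$ of the cube's center are below $k/4$.* These counts are binomial with mean at most $k/8$, so this fails with probability $o(1)$.

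Suppose that all three events hold and that $Z$ counts a pair $(s,t)$. Then $X_s$ and $X_t$ are vertices. The later one has $(1-o(1))k$ candidate edges, and fewer than $k/4$ vertices are closer to it than the earlier one. So $X_sX_t$ is a candidate edge.

Finally, $H<k/4$ gives $\Lambda=O(n^{1/4})\le m$. By Lemma III.6, $\mathrm{cost}_{RRG}(X_s)\le R+2dnR\le3dnR$. ∎

Averaging over the position of the hole, in the manner of Yao [13], gives the following.

**Theorem IV.2.** *For every $d\ge3$ and $\delta>0$ there is $c>0$ such that, for every sufficiently large $n$, there is a finite family of scenes in $\mathbb R^d$ with a common goal region and the following property. For every planner that makes at most $c\,n\ln n$ queries, there is a scene in the family in which, with probability at least $1-\delta$:*

1. *RRT reaches the goal region within $n$ samples; and*
2. *the planner returns no feasible path of length at most $2^{c\sqrt n}$ times that of the best path of RRG to the goal region.*

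*Proof.* The family consists of the scenes $F_h$. Run the planner and RRT in $F$. Let $W$ consist of the witnesses of their queries, together with one forbidden point of the planner's path if it has any. Choose $h$ uniformly and independently of these runs. Then
$$\Pr[h\cap W\ne\emptyset]\le\frac{c\,n\ln n+n+1}{NM}=O(c/\theta)+o(1).$$

Suppose that $h$ avoids $W$ and that the event of Lemma IV.1 holds. The planner and RRT then behave in $F_h$ as in $F$. The edge given by the lemma is free in $F_h$. Hence the goal region contains a vertex, and RRG reaches it at cost at most $4dnR$.

If the planner's path leaves $F$, it contains a point of $W$, which is still forbidden in $F_h$. Otherwise, by Lemma III.1, it misses the goal region or has length at least $R^2/4$. A feasible output is thus at least $2^{\theta\sqrt n}/(16dn)$ times as long as the path of RRG.

Choose $\theta$ small, and then $c<\theta$ small, so that the exceptional probability is below $\delta$. Some fixed hole does at least as well as the average. ∎

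## V. Very large approximation factors

The detours above span $\Theta(\sqrt n)$ dyadic scales. We now show that RRT is unlikely to return across more scales than this in any scene. This section holds for every step size $\eta$.

For $j\in\mathbb Z$, let *shell $j$* be the set $\{x:2^j\le|x|<2^{j+1}\}$. Put $D=\lceil3\sqrt n\rceil$. A *descent* is a subsequence of $D$ of the samples $X_1,\dots,X_n$ that lie, in order of arrival, in shells $j+D-1,\,j+D-2,\,\dots,\,j$ for some $j$.

**Lemma V.1.** *In every scene, a descent exists with probability at most $2^{-D}$.*

*Proof.* Let $p_j$ be the measure of shell $j$, and let $s_j=p_j+\dots+p_{j+D-1}$. Then $s_j\le1$ and $\sum_js_j=D$. By the inequality of arithmetic and geometric means, the expected number of descents is
$$\binom nD\sum_j\prod_{t=0}^{D-1}p_{j+t}\le\Big(\frac{en}D\Big)^D\sum_j\Big(\frac{s_j}D\Big)^D\le D\Big(\frac e9\Big)^D\le2^{-D}.\qquad∎$$

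**Theorem V.2.** *In every scene, with probability at least $1-8^{-\sqrt n}$, every vertex $x$ created from the first $n$ samples satisfies*
$$\mathrm{cost}_{RRT}(x)\le2n\,8^{\sqrt n}\,|x|.$$
*On this event, LBT-RRT with $1+\varepsilon\ge2n\,8^{\sqrt n}$ builds the RRT tree and makes exactly $n$ local-planner calls.*

*Proof.* Assume that there is no descent, and let $x$ lie in shell $j$. Suppose that an edge on the tree path to $x$ has length at least $2^{j+D}$. Then $\eta\ge2^{j+D}$, and by Observation II.2 the child endpoint of that edge has norm at least $2^{j+D}$.

Walk from $x$ towards that endpoint. By Observation II.2, the shell index rises by at most one per step. We therefore meet vertices in shells $j,j+1,\dots,j+D-1$ in this order, each older than the one before. All have norm less than $\eta$, so by the same observation they are samples. They form a descent, a contradiction.

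Each of the at most $n$ edges on the path is thus shorter than $2^D|x|\le2\cdot8^{\sqrt n}|x|$. With Lemma V.1, this proves the first claim.

The cost of $x$ in the lower-bound graph is always at least $|x|$. By induction over the iterations, LBT-RRT never finds a violation, so it makes no additional call and never changes a parent. ∎

Let $\Phi(n,\varepsilon)$ be the least worst-case expected number of queries achievable by an $\varepsilon$-faithful planner, where the worst case is over all scenes. One such planner is RRG. Another runs RRT and falls back to RRG only if some vertex has $\mathrm{cost}_{RRT}(x)>(1+\varepsilon)|x|$. Together with Theorems III.9 and V.2, these give:

**Corollary V.3.** *Let $d\ge3$ be fixed. If $\log(1+\varepsilon)=o(\sqrt n)$, then $\Phi(n,\varepsilon)=(1+o(1))\,k_{RRG}\,n\ln n$. If $1+\varepsilon\ge2n\,8^{\sqrt n}$, then $\Phi(n,\varepsilon)\le n+o(1)$.*

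Define the *stretch* of RRT as the largest ratio, over vertices $x\ne0$, between $\mathrm{cost}_{RRT}(x)$ and the shortest-path distance to $x$ in the scene. Applying Theorem IV.2 to RRT itself, and using Theorem V.2, we obtain:

**Corollary V.4.** *Let $d\ge3$ and $\delta>0$ be fixed, and let $n$ be large. After $n$ samples, with probability at least $1-\delta$, the stretch of RRT is $2^{O(\sqrt n)}$ in every scene and $2^{\Omega(\sqrt n)}$ in some scene.*

## VI. Conclusion and future work

In three or more dimensions, approximating RRG within a factor $2^{o(\sqrt n)}$ takes asymptotically as many queries in the worst case as running it. A proof of the savings observed for LBT-RRT must therefore use some property of the scene.

We leave the plane open. Our construction needs a third dimension both to interleave many trees of tubes and to flatten the ribbons. It would also be useful to know how the bound depends on the complexity of the obstacles, since our scenes have a nearly linear number of rooms. Finally, we have located the transition at $\log(1+\varepsilon)=\Theta(\sqrt n)$, but we have not determined how $\Phi(n,\varepsilon)$ behaves inside this window.

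## References

[1] O. Salzman and D. Halperin, "Asymptotically near-optimal RRT for fast, high-quality motion planning," *IEEE Trans. Robotics*, 32(3):473–483, 2016. arXiv:1308.0189.

[2] J. J. Kuffner and S. M. LaValle, "RRT-Connect: An efficient approach to single-query path planning," in *ICRA*, 2000.

[3] S. Karaman and E. Frazzoli, "Sampling-based algorithms for optimal motion planning," *Int. J. Robotics Research*, 30(7):846–894, 2011.

[4] O. Nechushtan, B. Raveh and D. Halperin, "Sampling-diagram automata: A tool for analyzing path quality in tree planners," in *WAFR*, 2010.

[5] R. Bohlin and L. E. Kavraki, "Path planning using lazy PRM," in *ICRA*, 2000.

[6] K. Hauser, "Lazy collision checking in asymptotically-optimal motion planning," in *ICRA*, 2015.

[7] C. M. Dellin and S. S. Srinivasa, "A unifying formalism for shortest path problems with expensive edge evaluations via lazy best-first search over paths with edge selectors," in *ICAPS*, 2016.

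[8] L. Janson, E. Schmerling, A. Clark and M. Pavone, "Fast marching tree: A fast marching sampling-based method for optimal motion planning in many dimensions," *Int. J. Robotics Research*, 34(7):883–921, 2015.

[9] J. Bialkowski, M. Otte, S. Karaman and E. Frazzoli, "Efficient collision checking in sampling-based motion planning via safety certificates," *Int. J. Robotics Research*, 35(7), 2016.

[10] M. Kleinbort, O. Salzman and D. Halperin, "Collision detection or nearest-neighbor search? On the computational bottleneck in sampling-based motion planning," arXiv:1607.04800, 2016.

[11] N. Haghtalab, S. Mackenzie, A. D. Procaccia, O. Salzman and S. S. Srinivasa, "The provable virtue of laziness in motion planning," in *ICAPS*, 2018. arXiv:1710.04101.

[12] M. Kleinbort, K. Solovey, Z. Littlefield, K. E. Bekris and D. Halperin, "Probabilistic completeness of RRT for geometric and kinodynamic planning with forward propagation," *IEEE Robotics and Automation Letters*, 2019. arXiv:1809.07051.

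[13] A. C. Yao, "Probabilistic computations: Toward a unified measure of complexity," in *FOCS*, 1977.
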